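# Nonnegative step size rules cannot replace the anchor in strongly convergent extragradient methods in a real Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract**

Extragradient methods are usually made strongly convergent by an anchor, a term that pulls the iterates towards a fixed vector. We show that nonnegative step sizes cannot do this work. We construct one convex function on $\ell^2$, with a unique minimizer and a Lipschitz, sequentially weakly continuous gradient. From one fixed starting point, the unanchored extragradient method fails to converge in norm to the minimizer for every sequence of nonnegative step sizes and every bounded sequence of nonnegative inertial parameters. The steps may be unbounded and may be chosen with full knowledge of the problem. The same example defeats the heavy ball, Nesterov and Fletcher–Reeves methods with nonnegative steps. A second theorem allows arbitrary inner loops and resolvent evaluations. It concerns deterministic black-box algorithms that move, apart from the anchor, along nonnegative combinations of negative operator values. For each such algorithm there is a smooth convex problem on which norm convergence to a solution requires anchor weights with a divergent sum.

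**Keywords:** Variational Inequalities, Extragradient Method, Strong Convergence, Step Size Rules, Inertial Methods

**2020 MSC:** 65K15, 47H05, 47J25, 90C25

## 1 Introduction

Let $\mathcal A$ be a nonempty closed convex subset of a real Hilbert space $\mathcal E$. The variational inequality associated with $\mathcal T:\mathcal E\to\mathcal E$ is

$$\text{find }\omega^*\in\mathcal A\text{ such that }\langle\mathcal T(\omega^*),y-\omega^*\rangle\ge0\quad\text{for all }y\in\mathcal A.\tag{VIP}$$

Its iterative solution is commonly studied under four hypotheses:

- ($\mathcal T1$) the solution set $\Phi$ is nonempty;
- ($\mathcal T2$) $\mathcal T$ is pseudomonotone: for $x,y\in\mathcal A$, $\langle\mathcal T(x),y-x\rangle\ge0$ implies $\langle\mathcal T(y),y-x\rangle\ge0$;
- ($\mathcal T3$) $\mathcal T$ is $L$-Lipschitz;
- ($\mathcal T4$) $\mathcal T$ maps weakly convergent sequences $x_n\rightharpoonup x$ to weakly convergent sequences $\mathcal T(x_n)\rightharpoonup\mathcal T(x)$.

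The problem goes back to Stampacchia [17]. Korpelevich [13] proposed the extragradient method

$$y_n=P_{\mathcal A}[u_n-\zeta\mathcal T(u_n)],\qquad u_{n+1}=P_{\mathcal A}[u_n-\zeta\mathcal T(y_n)].\tag{1.1}$$

Censor, Gibali and Reich [7] replaced its second projection by a projection onto a half-space. These methods need a step size below $1/L$, and their general convergence theorems give only weak convergence. To remove both drawbacks, Wairojjana, Muangchoo and Pakkaranang [18] studied

$$\begin{cases}w_n=(1-\delta_n)[u_n+\alpha_n(u_n-u_{n-1})],\\ y_n=P_{\mathcal A}[w_n-\zeta_n\mathcal T(w_n)],\\ u_{n+1}=P_{\mathcal H_n}[w_n-\zeta_n\mathcal T(y_n)],\end{cases}\tag{1.2}$$

where $\mathcal H_n=\{z:\langle w_n-\zeta_n\mathcal T(w_n)-y_n,z-y_n\rangle\le0\}$. This scheme combines a non-monotone self-adaptive step size $\zeta_n$, an inertial parameter $\alpha_n$, and an anchor of Halpern's type [10] with $\delta_n\to0$ and $\sum\delta_n=\infty$.

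The anchor has a price: it displaces the iterates by an amount of order $\delta_n$ even at a nonzero solution. Meanwhile, step sizes alone have proved surprisingly powerful. Occasional long steps accelerate gradient descent [1], and they accelerate the extragradient method on biaffine problems [20]. Some adaptive rules need no prescribed upper bound on the steps [16]. This suggests the following question.

*"Can some choice of step sizes and inertia, however long and however adaptive, give strong convergence without an anchor?"*

For nonnegative parameters we answer no, in two complementary senses. In both, $\mathcal A=\mathcal E$ and $\mathcal T$ is the gradient of a convex function satisfying ($\mathcal T1$)–($\mathcal T4$).

1. **One problem defeats all parameter choices** (Theorem 3.4). On a single problem in $\ell^2$ with a unique solution, no explicit scheme with boundedly many stages, nonnegative coefficients and bounded extrapolation converges in norm to the solution from the given starting point. This includes (1.2) with $\delta_n=0$, arbitrary $\zeta_n\ge0$ and bounded $\alpha_n\ge0$.
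2. **Every deterministic rule is defeated by some problem** (Theorem 3.6). Here the algorithm may evaluate $\mathcal T$ and its resolvents anywhere and as often as it likes. If its moves, apart from the anchor, are nonnegative combinations of values of $-\mathcal T$, then $\sum\delta_n=\infty$ is necessary for strong convergence on a suitable problem.

The closest earlier results are examples of weak but not strong convergence for particular processes. Genel and Lindenstrauss [8] treated averaged iterations, Baillon [2] subgradient flows, Güler [9] the proximal point method with bounded parameters, and Hundal [11] alternating projections. Hundal's example was carried over to other methods in [4, 6, 21]. We borrow the mechanism behind these examples: a point can be led along a weakly null curve on the unit sphere while losing almost none of its norm. We also use two ideas from oracle complexity [15], the resisting oracle and the chain that is uncovered one link per evaluation. Recent lower bounds for long steps [12, 14] concern function values under prescribed schedules. We know of no earlier result that excludes norm convergence for all nonnegative step size sequences.

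The main difficulty is that a long prediction step can jump far ahead on the curve and bring back a direction that cuts across it. The new ingredient, Lemma 3.1, prevents this. It splits each constraint into many pieces so that almost all pairs of pieces form obtuse angles.

Section 2 collects the tools and introduces the curve. Section 3 proves the two theorems. Section 4 applies them to standard methods and shows the role of their hypotheses.

## 2 Preliminaries

We write $\operatorname{cone}X$ for the set of finite nonnegative combinations of elements of $X$.

**Lemma 2.1.** [3] Let $\varphi:\mathcal E\to\mathbb R$ be continuous and convex, and let $f(y)=\min_x\{\varphi(x)+\frac12\|x-y\|^2\}$ be its Moreau envelope.

(i) The function $f$ is convex, has a 1-Lipschitz gradient, and has the same minimizers as $\varphi$. If $v\in\partial\varphi(x)$, then $\nabla f(x+v)=v$ and $f(x+v)=\varphi(x)+\frac12\|v\|^2$.

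(ii) For $s>0$ and $z\in\mathcal E$ there is a unique $x$ with $(z-x)/s\in\partial\varphi(x)$. It depends nonexpansively on $z$.

(iii) If $\varphi$ is the maximum of finitely many differentiable convex functions, then every element of $\partial\varphi(x)$ is a convex combination of their gradients at $x$.

(iv) If $\mathcal T:\mathcal E\to\mathcal E$ is monotone and continuous, $y_n\rightharpoonup y$ and $\mathcal T(y_n)\to v$, then $v=\mathcal T(y)$.

**Lemma 2.2.** [19] Let $S:\mathcal E\to\mathcal E$ be nonexpansive with a fixed point, and let $u\in\mathcal E$. The sequence $y^1=u$, $y^{r+1}=\frac1{r+1}u+\frac r{r+1}S(y^r)$ converges in norm to a fixed point of $S$.

We now introduce the curve. In $L^2((0,\infty),12t\,dt)$ put

$$c_0=0,\qquad c_k(t)=\frac{\max\{k-t,0\}}{k^2},\qquad d_k=c_k-c_{k-1}\qquad(k\ge1).$$

Let $\mathcal E_0$ be the closed span of the $c_k$, and let $\mathcal D_k=\operatorname{cone}\{d_1,\dots,d_k\}$. Integration gives

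$$\langle c_j,c_k\rangle=\frac{2j}k-\frac{j^2}{k^2},\qquad\langle d_j,c_k\rangle=\frac{2k-2j+1}{k^2}\qquad(1\le j\le k).\tag{2.1}$$

Hence $\|c_k\|=1$, $c_k\rightharpoonup0$, $\|d_1\|=1$, and $\|d_k\|^2=2/k^2$ for $k\ge2$. Also,

$$\langle g,c_m\rangle\ge0\qquad\text{for }g\in\mathcal D_k,\ m\ge k.\tag{2.2}$$

For $k\ge2$ set

$$r_k=\frac{2k(k-1)}{2k-1}\in\left(k-1,\,k-\tfrac12\right),\qquad W_k=\tfrac12k(k-1)r_k.$$

**Lemma 2.3.**

(i) For $k\ge2$ and $j\ge1$ we have $W_k\langle d_j,d_k\rangle\le2j-1-r_k$, with equality if $j<k$. In particular, $\langle d_j,d_k\rangle<0$ if $k\ge2j$.

(ii) If $(s_j)$ is finitely supported and $\sum s_j=0$, then some $v\in\mathcal E_0$ satisfies $\langle v,d_j\rangle=s_j$ for all $j$.

(iii) Let $x$ lie in a Hilbert space containing $\mathcal E_0$. If $\langle x,d_j\rangle\ge0$ for all $j$, then $x\perp\mathcal E_0$.

**Proof.** (i) For $j<k$, the equality follows from (2.1) by subtraction. For $j\ge k$, the Cauchy–Schwarz inequality gives

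$$W_k\langle d_j,d_k\rangle\le2W_k/k^2\le k-1\le2j-1-r_k.$$

If $k\ge2j$, then $2j-1\le k-1<r_k$.

(ii) Choose $\chi\in C_c^\infty(0,\infty)$ with $\chi(k)=k^2(s_1+\dots+s_k)$ for all $k\ge1$. Let $v$ be the projection of $\chi''(t)/(12t)$ onto $\mathcal E_0$. Two integrations by parts give $\langle v,c_k\rangle=\chi(k)/k^2$.

(iii) The sequence $\langle x,c_k\rangle$, $k\ge0$, starts at $0$, is nondecreasing and tends to $0$. So it vanishes identically. $\square$

The next estimate says that one step along the curve costs very little if a recent constraint $\langle g,d_l\rangle\ge0$ nearly holds.

**Lemma 2.4.** Let $g\in\mathcal D_m$, $2\le l\le m$ and $\epsilon\ge0$. If $\langle g,d_l\rangle\ge-\epsilon$, then

$$\langle g,c_{m+1}\rangle\ge\Big(1-\frac{4(m-l+2)}{m^2}\Big)\langle g,c_m\rangle-\epsilon.$$

**Proof.** By (2.2) we may assume $\langle g,d_{m+1}\rangle<0$. Write $g=\sum_{j\le m}\mu_jd_j$ with $\mu_j\ge0$, and put $S=\sum\mu_j$ and $S'=\sum(2j-1)\mu_j$. Lemma 2.3(i) gives $S'<r_{m+1}S\le(m+\frac12)S$. Therefore

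$$\langle g,c_m\rangle=\frac{2mS-S'}{m^2}\ge\frac S{2m}.$$

The same lemma gives

$$W_{m+1}\langle g,d_{m+1}\rangle=S'-r_{m+1}S\ge W_l\langle g,d_l\rangle-(r_{m+1}-r_l)S\ge-W_l\epsilon-(m-l+2)S.$$

Divide by $W_{m+1}$ and use $W_l\le W_{m+1}$, $W_{m+1}\ge m^3/2$ and $S\le2m\langle g,c_m\rangle$. $\square$

## 3 Main Results

From now on $\mathcal A=\mathcal E$, so $\Phi$ is the set of zeros of $\mathcal T$. The first theorem concerns the following class of methods.

---

**Algorithm 1** (forward scheme of order $p$)

**Step 0:** Fix an integer $p\ge1$ and $u_0\in\mathcal E$. Put $u_n=u_0$ for $n<0$.

**Step 1:** Choose $\alpha_{n,r}\in[0,p]$ and $\sigma_n\ge1/p$, and set

$$w_n=u_n+\sum_{r=0}^{p-1}\alpha_{n,r}(u_{n-r}-u_{n-r-1}),\qquad y_n^1=\sigma_nw_n.$$

**Step 2:** For $r=1,\dots,p-1$, choose

$$y_n^{r+1}\in y_n^1-\operatorname{cone}\{\mathcal T(y_n^1),\dots,\mathcal T(y_n^r)\}.$$

**Step 3:** Choose

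$$u_{n+1}\in u_n-\operatorname{cone}\{\mathcal T(y_s^r):0\le s\le n,\ 1\le r\le p\}.$$

Increase $n$ by one and return to Step 1.

---

The coefficients in Steps 2 and 3 need not be bounded. All choices may depend on $\mathcal T$ in any way, so line searches are allowed at no cost. In the usual methods $\sigma_n=1$; this factor is needed only for Corollary 3.5.

Call distinct positive integers $k,j$ *neighbours* if $\max\{k,j\}\le2\min\{k,j\}$. Put

$$I_k=\{(k,j):j\text{ is a neighbour of }k\},\qquad I=\bigcup_kI_k.$$

Number the unordered pairs of neighbours $1,2,\dots$ in lexicographic order of $(\min,\max)$. The *level* $|i|$ of $i=(k,j)$ is the number given to $\{k,j\}$. Each level consists of two indices, $(k,j)$ and $(j,k)$. With $N_k=k(k+1)/2$, we have:

- the elements of $I_j$ have distinct levels, all in $[j/2,N_j]$;
- if $j>k$, then $(j,j+1)$ has level greater than $N_k$.

For a real family $\lambda=(\lambda_i)_{i\in I}$, let $\bar\lambda_j$ be its mean over $I_j$, and put

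$$g_k(\lambda)=\sum_{j\le k}\bar\lambda_jd_j.$$

**Lemma 3.1.** There are a Hilbert space $\mathcal E\supset\mathcal E_0$ and vectors $e_i$, $i\in I$, with dense span in $\mathcal E$, such that the following hold. Write $e(\lambda)=\sum_i\lambda_ie_i$.

(i) $\sum_{i\in I_k}e_i=d_k$ for every $k$.

(ii) $\langle e_i,e_{i'}\rangle<0$ whenever $|i|\ne|i'|$.

(iii) If $\lambda$ vanishes at all levels above $N_k$, then for every $m\ge1$,

$$|\langle e(\lambda)-g_k(\lambda),c_m\rangle|\le2^{-\min\{k,m\}}\|e(\lambda)\|.$$

**Proof.** We first prescribe the inner products $\Gamma_{ii'}=\Gamma_{i'i}$ for $i\in I_k$, $i'\in I_j$, $k\ne j$.

- If $k,j$ are not neighbours, let all these numbers equal $\langle d_k,d_j\rangle/(\#I_k\,\#I_j)$. This is negative by Lemma 2.3(i).
- If $k,j$ are neighbours, let them equal $-1$, except for $i=(k,j)$, $i'=(j,k)$. Choose that entry so that the sum over $I_k\times I_j$ is $\langle d_k,d_j\rangle$.

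In both cases the sum over $I_k\times I_j$ is $\langle d_k,d_j\rangle$.

Next we find $b_i\in\mathcal E_0$, $i\in I_k$, with

$$\sum_{i\in I_k}b_i=d_k,\qquad\langle b_i,d_j\rangle=\sum_{i'\in I_j}\Gamma_{ii'}\quad(j\ne k),\qquad\langle b_i,c_m\rangle=\frac{\langle d_k,c_m\rangle}{\#I_k}\quad(m\ge2k).\tag{3.1}$$

For all but one $i\in I_k$, seek $b_i=d_k/\#I_k+v_i$. The second condition prescribes numbers $s_j=\langle v_i,d_j\rangle$ for $j\ne k$, and these vanish unless $j$ is a neighbour of $k$. Choose $s_k$ so that $\sum s_j=0$, and obtain $v_i$ from Lemma 2.3(ii). Then $\langle v_i,c_m\rangle=0$ for $m\ge2k$, which is the third condition. Define the remaining $b_i$ by the first condition. It satisfies the other two by subtraction.

For $k\ne j$, let $Z^{kj}$ be the matrix $(\Gamma_{ii'}-\langle b_i,b_{i'}\rangle)$ on $I_k\times I_j$. By (3.1), its rows and columns sum to zero. Thus $Z^{kj}=\Pi_kZ^{kj}\Pi_j$, where $\Pi_k$ is the orthogonal projection of $\mathbb R^{I_k}$ onto the vectors of mean zero. Put $Z^{kk}=M_k\Pi_k$, where $M_k$ is so large that

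$$M_k>\#I_k\max_{i\in I_k}\|b_i\|^2,\qquad M_k\ge A_k^2+1+2^k\sum_{j<k}\|Z^{kj}\|^2,\qquad A_k:=2\cdot4^k\sum_{i\in I_k}\|b_i\|.$$

These blocks form a symmetric matrix $Z$ on $I\times I$. For finitely supported $\lambda$, let $x_k$ be the Euclidean norm of $\Pi_k(\lambda|_{I_k})$. Using $2\|Z^{kj}\|x_kx_j\le2^k\|Z^{kj}\|^2x_k^2+2^{-k}x_j^2$ for $j<k$, we obtain

$$\sum_{i,i'}Z_{ii'}\lambda_i\lambda_{i'}\ge\sum_kA_k^2x_k^2.\tag{3.2}$$

So $Z$ is positive semidefinite. It is therefore the Gram matrix of vectors $z_i$ in some Hilbert space $\mathcal E_1$. Set $e_i=b_i+z_i\in\mathcal E_0\oplus\mathcal E_1$, and let $\mathcal E$ be their closed span.

The entries of $Z^{kk}$ sum to zero, so $\sum_{i\in I_k}z_i=0$. This proves (i), and with it $\mathcal E_0\subset\mathcal E$.

If $i,i'$ lie in different sets $I_k$, then $\langle e_i,e_{i'}\rangle=\Gamma_{ii'}$, which is negative unless $|i|=|i'|$. If they are distinct elements of one $I_k$, then $\langle e_i,e_{i'}\rangle=\langle b_i,b_{i'}\rangle-M_k/\#I_k<0$. This proves (ii).

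For (iii), put $\nu_j=\bar\lambda_j$ for $j\le k$, and $\nu_j=0=\lambda_{(j,j+1)}$ for $j>k$. The component of $e(\lambda)-g_k(\lambda)$ in $\mathcal E_0$ is

$$\sum_j\sum_{i\in I_j}(\lambda_i-\nu_j)b_i.$$

By (3.2), $|\lambda_i-\nu_j|\le2x_j\le2\|e(\lambda)\|/A_j$ for $i\in I_j$. Hence the $j$th inner sum has norm at most $4^{-j}\|e(\lambda)\|$. By (3.1), it is orthogonal to $c_m$ when $j\le k$ and $2j\le m$. All other $j$ satisfy $2j\ge\min\{k,m\}+1$. Summing $4^{-j}$ over them gives (iii). $\square$

The space $\mathcal E$ is separable and infinite-dimensional, so we may identify it with $\ell^2$. For $m\ge1$ define

$$B_m=\max_{|i|\le m}\|e_i\|,\qquad\kappa_m=\min\big(\{1\}\cup\{-\langle e_i,e_{i'}\rangle:|i|<|i'|\le m\}\big),$$

$$\tau_m=\frac{2^{-m}\kappa_m}{4B_m^2},\qquad\epsilon_m=4^{-m}\kappa_m.$$

The numbers $\kappa_m$ are positive and nonincreasing. The $B_m$ are nondecreasing, and $B_m\ge1$ because $e_{(1,2)}=c_1$.

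Put $S_\ell(\lambda)=\sum_{|i|\le\ell}\lambda_i$ and

$$\Lambda_\ell=\{\lambda\ge0:\ \lambda_i\le\tau_{|i|}S_\ell(\lambda)\text{ whenever }|i|>\ell\}.$$

These are the nonnegative families essentially concentrated on the first $\ell$ levels. The $\Lambda_\ell$ form an increasing sequence of convex cones, and $e(\lambda)$ converges absolutely on each of them.

**Lemma 3.2.** Let $\lambda\in\Lambda_\ell$.

(i) If $|i|=m>\ell$, then $\langle e_i,e(\lambda)\rangle\le-\frac12\kappa_mS_\ell(\lambda)\le0$.

(ii) If $\ell=N_k$, then for every $m\ge1$,

$$|\langle e(\lambda)-g_k(\lambda),c_m\rangle|\le3\cdot2^{-\min\{k,m\}}\|e(\lambda)\|.$$

**Proof.** (i) The levels up to $\ell$ contribute at most $-\kappa_mS_\ell(\lambda)$. Level $m$ contributes at most $2\tau_mB_m^2S_\ell(\lambda)\le\frac12\kappa_mS_\ell(\lambda)$. All other terms are nonpositive by Lemma 3.1(ii).

(ii) Part (i) at level $\ell+1$ gives $S_\ell(\lambda)\le2B_{\ell+1}\|e(\lambda)\|/\kappa_{\ell+1}$. Therefore

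$$\Big\|\sum_{|i|>\ell}\lambda_ie_i\Big\|\le\sum_{q>\ell}2\tau_qB_qS_\ell(\lambda)\le2^{-\ell}\|e(\lambda)\|\le2^{-k}\|e(\lambda)\|.$$

Deleting these terms does not change $g_k(\lambda)$. Apply Lemma 3.1(iii) to the remaining vector, whose norm is at most $2\|e(\lambda)\|$. $\square$

We can now define the problem. Choose $a_1,a_2,\dots>0$ recursively so that

$$a_m\le2^{-m-1}B_m^{-2},\qquad a_m\le\tau_ma_\ell\epsilon_\ell\quad\text{for all }\ell<m.\tag{3.3}$$

Let $\psi(0)=0$ and $\psi'(s)=\min\{1,\max\{s,0\}\}$. Set

$$f(x)=\sum_{i\in I}a_{|i|}\,\psi(-\langle e_i,x\rangle),\qquad\mathcal T=\nabla f.\tag{3.4}$$

Thus $-\mathcal T(x)=e(\gamma(x))$, where $\gamma_i(x)=a_{|i|}\psi'(-\langle e_i,x\rangle)$. We say that level $\ell$ is *violated* at $x$ if $\langle e_i,x\rangle<-\epsilon_\ell$ for some $i$ with $|i|=\ell$.

**Lemma 3.3.** The function $f$ is convex, $\mathcal T$ satisfies ($\mathcal T1$)–($\mathcal T4$) with $L=1$, and $\Phi=\{0\}$. If level $\ell$ is violated at $x$, then $\gamma(x)\in\Lambda_\ell$.

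**Proof.** By (3.3), both $\sum a_{|i|}\|e_i\|$ and $\sum a_{|i|}\|e_i\|^2$ are at most $1$. So $f$ is finite and convex, the series for its gradient converges uniformly, and $\mathcal T$ is monotone and 1-Lipschitz. Each term of that series maps weakly convergent sequences to norm convergent ones, and hence so does $\mathcal T$.

Since $f\ge0=f(0)$, a point $x$ lies in $\Phi$ exactly when $\langle e_i,x\rangle\ge0$ for all $i$. In that case Lemmas 3.1(i) and 2.3(iii) give $\langle d_k,x\rangle=0$ for all $k$. Each $\langle e_i,x\rangle$ is then a nonnegative term in a sum equal to zero. Thus $x=0$.

If level $\ell$ is violated at $x$, then $S_\ell(\gamma(x))\ge a_\ell\epsilon_\ell$. For $|i|=m>\ell$, (3.3) gives $\gamma_i(x)\le a_m\le\tau_mS_\ell(\gamma(x))$. $\square$

**Theorem 3.4.** Let $\mathcal T$ be the operator (3.4). For all $p\ge1$ and $R\ge1$ there is a constant $C=C(p,R)$ with the following property. If $\{u_n\}$ is generated by Algorithm 1 of order $p$ from $u_0=c_K$, where $K\ge1$, and $\sup_n\|u_n\|\le R$, then

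$$\|u_n\|\ge\frac K{k_0}\Big(1-\frac C{k_0}\Big)\qquad\text{for all }n\ge0\text{ and all integers }k_0\ge K.\tag{3.5}$$

In particular, no run of Algorithm 1, of any order, converges in norm from $u_0=c_1$ to the unique solution $0$.

**Proof.** We will take $C\ge10p^2$, so (3.5) is trivial for $k_0<10p^2$. Fix $k_0\ge\max\{K,10p^2\}$.

We first attach coefficients to the iterates. For $n\le0$, let $\lambda^n$ be the indicator of $I_1\cup\dots\cup I_K$. Step 3 expresses $u_{n+1}-u_n$ as a nonnegative combination of the vectors $e(\gamma(y_s^r))$. Let $\lambda^{n+1}-\lambda^n$ be the same combination of the families $\gamma(y_s^r)$. Then $u_n=e(\lambda^n)$, and $\lambda^n$ is nondecreasing in $n$. Applying the formula for $w_n$ to these coefficients gives $w_n=e(\hat\lambda^n)$ with

$$0\le\hat\lambda^n-\lambda^n\le p(\lambda^n-\lambda^{n-p}).\tag{3.6}$$

**Part 1: each evaluation passes at most one violated level.** We construct integers $N_{k_0}=\ell_0\le\ell_1\le\cdots$ such that:

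(a) $\gamma(y_s^r)\in\Lambda_{\ell_n}$ for all $s<n$ and all $r$, and consequently $\lambda^n,\hat\lambda^n\in\Lambda_{\ell_n}$;

(b) $\ell_{n+1}\le\ell_n+p$;

(c) if $\ell_n\le\ell<\ell_{n+1}$, then at most $p-1$ of the levels $1,\dots,\ell$ are violated at $y_n^1$.

Property (a) holds for $n=0$. Suppose it holds for $n$. Since $S_{\ell_n}(\hat\lambda^n)\ge1$, Lemma 3.2(i) gives

$$\langle e_i,y_n^1\rangle\le-\frac{\kappa_m}{2p}<-\epsilon_m\qquad\text{whenever }|i|=m>\ell_n.$$

So every level above $\ell_n$ is violated at $y_n^1$. List all the levels violated at $y_n^1$ as $m_1<m_2<\cdots$. Then $m_p\le\ell_n+p$.

We claim that level $m_r$ is violated at $y_n^r$ for $r=1,\dots,p$. This is clear for $r=1$. If it holds up to $r$, Lemma 3.3 places $\gamma(y_n^1),\dots,\gamma(y_n^r)$ in $\Lambda_{m_r}$. Hence $y_n^{r+1}-y_n^1\in e(\Lambda_{m_r})$, however large the step sizes are. By Lemma 3.2(i),

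$$\langle e_i,y_n^{r+1}\rangle\le\langle e_i,y_n^1\rangle\qquad\text{for }|i|=m_{r+1},$$

which proves the claim.

Therefore all the $\gamma(y_n^r)$ lie in $\Lambda_{m_p}$. The choice $\ell_{n+1}=\max\{\ell_n,m_p\}$ gives (a) for $n+1$, as well as (b) and (c).

**Part 2: advancing along the curve costs little.** For $k\ge k_0$ put

$$n_k=\sup\{n:\ell_n\le N_k\}\in\{0,1,\dots,\infty\}.$$

When $n_k$ is finite, set

$$G_k=g_k(\lambda^{n_k}),\qquad P_k=\langle G_k,c_{k+2p+1}\rangle.$$

We show that, for $k>k_0$ with $n_k$ finite,

$$P_k\ge(1-\theta_k)P_{k-1}-C_12^{-k},\qquad\theta_k=\frac{20p}{k^2},\quad C_1=4^p(2p+27p^2R).\tag{3.7}$$

Write $n=n_k$. By (b),

$$p(n+1-n_{k-1})\ge\ell_{n+1}-\ell_{n_{k-1}}>N_k-N_{k-1}=k\ge p^2.$$

Thus $n-p\ge n_{k-1}$. Put $h=g_k(\hat\lambda^n)-G_k$. By (3.6) and the monotonicity of the coefficients,

$$h\in\mathcal D_k,\qquad G_k-G_{k-1}\in\mathcal D_k,\qquad p(G_k-G_{k-1})-h\in\mathcal D_k.\tag{3.8}$$

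By (c), at most $p-1$ levels up to $N_k$ are violated at $y_n^1$. Each level meets only two of the sets $I_j$. So there is an $l$ with $k-2p<l\le k$ such that no level meeting $I_l$ is violated at $y_n^1$. Summing over $I_l$ and using $\sigma_n\ge1/p$, we get

$$\langle w_n,d_l\rangle\ge-p\sum_{q\ge l/2}4^{-q}\ge-2p\,2^{-l}.$$

Moreover $\|w_n\|\le3p^2R$ and $\hat\lambda^n\in\Lambda_{N_k}$. Applying Lemma 3.2(ii) with $c_l$ and $c_{l-1}$ gives

$$\langle G_k+h,d_l\rangle\ge-(2p+27p^2R)2^{-l}\ge-C_12^{-k}.$$

Let $m=k+2p$. Since $m-l+2\le5p$, Lemma 2.4 yields

$$\langle G_k+h,\;c_{m+1}-(1-\theta_k)c_m\rangle\ge-C_12^{-k}.\tag{3.9}$$

It remains to remove $h$. For $j\le k$, (2.1) gives $\langle d_j,c_{m+1}\rangle\le(1+\frac1{2p})\langle d_j,c_m\rangle$. Also $(p+1)\theta_k\le\frac12$, because $k\ge10p^2$. By (3.8) and (2.2),

$$\begin{aligned}\langle h,c_{m+1}-(1-\theta_k)c_m\rangle&\le\Big(\frac1{2p}+\theta_k\Big)\langle h,c_m\rangle\\&\le\Big(\frac12+p\theta_k\Big)\langle G_k-G_{k-1},c_m\rangle\\&\le(1-\theta_k)\langle G_k-G_{k-1},c_m\rangle.\end{aligned}$$

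Together with (3.9), this gives $\langle G_k,c_{m+1}\rangle\ge(1-\theta_k)\langle G_{k-1},c_m\rangle-C_12^{-k}$, which is (3.7).

**Part 3: conclusion.** Put $Q=K/(k_0+2p+1)$. For every $n$ we have $g_{k_0}(\lambda^n)-c_K\in\mathcal D_{k_0}$. So (2.1) and (2.2) give

$$\langle g_{k_0}(\lambda^n),c_{k_0+2p+1}\rangle\ge Q.\tag{3.10}$$

In particular $P_{k_0}\ge Q$ if $n_{k_0}$ is finite. Iterating (3.7) and using $\sum_{k>k_0}\theta_k\le20p/k_0$, we see that every $P_k$ that is defined satisfies

$$P_k\ge Q':=Q\Big(1-\frac{20p}{k_0}\Big)-C_12^{-k_0}.$$

Fix $n$, and let $k\ge k_0$ be the least integer with $n\le n_k$. Then $\lambda^n\in\Lambda_{N_k}$. If $k=k_0$, we use (3.10). If $k>k_0$, then $n_{k-1}<n$, and so

$$\langle g_k(\lambda^n),c_{k+2p}\rangle\ge P_{k-1}.$$

In either case $\langle g_k(\lambda^n),c_m\rangle\ge Q'$ for some $m\ge k$. Lemma 3.2(ii) and $2^{-k_0}\le k_0^{-2}$ now give

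$$\|u_n\|\ge\langle u_n,c_m\rangle\ge Q'-3R\,2^{-k_0}\ge\frac K{k_0}\Big(1-\frac{23p+C_1+3R}{k_0}\Big).$$

This proves (3.5).

Finally, a norm convergent run is bounded. Taking $K=1$ and $k_0>C$ in (3.5) shows that its limit is not $0$. $\square$

With $k_0=K$, (3.5) reads $\|u_n\|\ge(1-C/K)\|u_0\|$. So for given $p$ and $R$ there are starting points from which no run in the ball of radius $R$ ever reduces the distance to the solution by even one percent.

We return to (1.2). If the operator is switched off and $u_{-1}=u_0$, that scheme produces $u_n=\beta_nu_0$, where

$$\beta_{-1}=\beta_0=1,\qquad\beta_{n+1}=(1-\delta_n)[\beta_n+\alpha_n(\beta_n-\beta_{n-1})].$$

**Corollary 3.5.** Apply (1.2) to the operator (3.4) with $\mathcal A=\mathcal E$, $u_{-1}=u_0=c_1$, $\delta_n\in[0,1)$, $0\le\alpha_n\le\alpha<\infty$ and arbitrary $\zeta_n\ge0$. If $\inf_n\beta_n>0$, then $\{u_n\}$ does not converge in norm to the solution. This applies in each of the following cases:

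(i) $\delta_n=0$ for all $n$;

(ii) $\alpha_n=0$ for all $n$, and $\sum\delta_n<\infty$;

(iii) $\alpha<1$ and $\sum\delta_n<1-\alpha$.

**Proof.** Here $\mathcal H_n=\mathcal E$, so $y_n=w_n-\zeta_n\mathcal T(w_n)$ and $u_{n+1}=w_n-\zeta_n\mathcal T(y_n)$. Let $\beta=\inf\beta_n>0$. By induction, $\beta_n$ is nonincreasing. Put

$$\tilde u_n=u_n/\beta_n,\qquad\tilde\alpha_n=(1-\delta_n)\alpha_n\beta_{n-1}/\beta_{n+1}\in[0,\alpha/\beta].$$

Substitution gives

$$w_n=\beta_{n+1}[\tilde u_n+\tilde\alpha_n(\tilde u_n-\tilde u_{n-1})],\qquad\tilde u_{n+1}-\tilde u_n=\tilde\alpha_n(\tilde u_n-\tilde u_{n-1})-\frac{\zeta_n}{\beta_{n+1}}\mathcal T(y_n).$$

Thus $\{\tilde u_n\}$ is a run of Algorithm 1 with $\sigma_n=\beta_{n+1}$, for any integer $p\ge\max\{2,1/\beta,\alpha/\beta\}$. If $u_n\to0$, then $\tilde u_n\to0$, contrary to Theorem 3.4.

In case (i), $\beta_n=1$. In case (ii), $\beta_n=\prod_{s<n}(1-\delta_s)$. In case (iii), as long as the $\beta_n$ remain positive,

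$$0\le\beta_n-\beta_{n+1}\le\delta_n+\alpha(\beta_{n-1}-\beta_n).$$

Summation and induction give $\beta_n\ge1-\sum_s\delta_s/(1-\alpha)>0$ for all $n$. $\square$

We next remove all restrictions on the evaluation points. In exchange, the algorithm must learn about $\mathcal T=\nabla f$ through its evaluations.

---

**Algorithm 2** (deterministic black-box scheme)

**Step 0:** Fix a unit vector $u_0\in\mathcal E$.

**Step 1:** Choose $z_n\in\mathcal E$ and $\rho_n\ge0$. Receive

$$y_n=(\mathrm{Id}+\rho_n\mathcal T)^{-1}(z_n),\qquad\mathcal T(y_n),\qquad f(y_n).$$

**Step 2:** Choose $\delta_n\in[0,1)$ and

$$u_{n+1}\in(1-\delta_n)u_n+\operatorname{cone}\{u_0,-\mathcal T(y_0),\dots,-\mathcal T(y_n)\}.$$

Increase $n$ by one and return to Step 1.

All choices are made by a deterministic rule from the answers received so far.

---

The choice $\rho_n=0$ is an ordinary evaluation. An inner loop is a sequence of steps with $u_{n+1}=u_n$. Step 2 allows an anchor at $0$ or at $u_0$.

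**Theorem 3.6.** Let $\mathcal E$ be infinite-dimensional. For every rule in Algorithm 2 there is a convex function $f$, whose gradient satisfies ($\mathcal T1$)–($\mathcal T4$) with $L=1$, such that the resulting run obeys

$$\liminf_{n\to\infty}\frac{\operatorname{dist}(u_n,\Phi)}{\pi_n}>0,\qquad\pi_n=\prod_{s<n}(1-\delta_s).$$

In particular, this run can converge in norm to a solution only if $\sum\delta_n=\infty$.

**Proof.** Embed $\mathcal E_0$ in $\mathcal E$ so that $u_0=c_{20}$ and some unit vector $b$ is orthogonal to $\mathcal E_0$. We build a function as a maximum of *pieces*

$$x\mapsto a\operatorname{dist}(\langle x,h\rangle,J)^2,$$

where $0<a\le1$, $\|h\|\le1$, and $J$ is a closed interval meeting $[0,1]$. Start with a counter $m=20$, the interval $J_{-1}=[0,1]$, and the pieces with $a=1$, $h=d_j$, $J=[0,\infty)$ for $j\le20$.

**The answers.** Suppose the first $n$ questions have been answered, using points $x_0,\dots,x_{n-1}$ at which the current maximum is positive. On receiving $(z_n,\rho_n)$, do the following.

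1. If $\langle u_n/\pi_n,d_m\rangle\ge-2^{-m}$, add a piece with $h=d_{m+1}$ and $J=[0,\infty)$, and increase $m$ by one.
2. Choose a nondegenerate closed interval $J_n\subset J_{n-1}$ that omits $\langle z_n,b\rangle$. Add a piece with $h=b$ and $J=J_n$.

Take the new coefficients $a\le2^{-n}$ so small that the maximum is unchanged at $x_0,\dots,x_{n-1}$. Call the new maximum $\varphi_n$. By Lemma 2.1(ii), there is an $x_n$ with

$$v_n:=\frac{z_n-x_n}{1+\rho_n}\in\partial\varphi_n(x_n).$$

Return the point $y_n=x_n+v_n$, the operator value $v_n$, and the function value $\varphi_n(x_n)+\frac12\|v_n\|^2$.

If $\varphi_n(x_n)$ were zero, all pieces would have zero gradient at $x_n$. Then $v_n=0$ and $z_n=x_n$, whereas $\varphi_n(z_n)>0$ by the choice of $J_n$. So $\varphi_n(x_n)>0$, and the construction continues. By Lemma 2.1(iii), with the current value of $m$,

$$-v_n\in\mathcal D_m+\mathbb Rb.\tag{3.11}$$

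**The problem.** Put $\varphi=\sup_n\varphi_n$. It is convex and satisfies $0\le\varphi(x)\le(\|x\|+1)^2$, so it is continuous. Let $f$ be its Moreau envelope and $\mathcal T=\nabla f$.

Since $\varphi\ge\varphi_n$ with equality at $x_n$, we have $v_n\in\partial\varphi(x_n)$. Also $y_n+\rho_nv_n=z_n$. By Lemma 2.1(i), all the answers given are therefore the true answers for $f$. Conditions ($\mathcal T2$) and ($\mathcal T3$) follow from the same lemma. The function $\varphi$ vanishes at $tb$ for $t\in\bigcap J_n$, so $\Phi=\{\varphi=0\}\ne\emptyset$.

To verify ($\mathcal T4$), let $X$ be the closed convex hull of the vectors $\pm ah$ over all pieces. These vectors form a null sequence, so $X$ is compact. For $\|x\|,\|x'\|\le r$,

$$|\varphi(x)-\varphi(x')|\le2(r+1)\max_{v\in X}\langle v,x-x'\rangle.$$

Hence $\partial\varphi(x)\subset2(r+1)X$ when $\|x\|<r$. By Lemma 2.1(i) and (ii), $\mathcal T$ maps bounded sets into compact sets. Lemma 2.1(iv) then shows that $y_k\rightharpoonup y$ implies $\mathcal T(y_k)\to\mathcal T(y)$.

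**Case 1: the counter is eventually constant.** Call its final value $m$. Then $\langle u_n,d_m\rangle<-2^{-m}\pi_n$ for all large $n$, while $\langle x,d_m\rangle\ge0$ on $\Phi$. Thus $\operatorname{dist}(u_n,\Phi)\ge2^{-m}\pi_n$ for large $n$.

**Case 2: the counter tends to infinity.** By Lemma 2.3(iii), $\Phi\perp\mathcal E_0$. Let $g_n$ be the projection of $u_n/\pi_n$ onto $\mathcal E_0$. By (3.11) and Step 2, both $g_n$ and $g_{n+1}-g_n$ lie in $\mathcal D_m$ for the value of $m$ current at that moment.

Follow the quantity $\langle g_n,c_m\rangle$, which starts at $1$. By (2.2), it does not decrease when $n$ increases. When $m$ increases, Lemma 2.4 with $l=m$ gives

$$\langle g_n,c_{m+1}\rangle\ge(1-8/m^2)\langle g_n,c_m\rangle-2^{-m}.$$

Since $\sum_{m\ge20}(8/m^2+2^{-m})<\frac12$, the quantity always exceeds $\frac12$. Therefore $\operatorname{dist}(u_n,\Phi)\ge\pi_n/2$ for all $n$. $\square$

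## 4 Illustrations

Since the results concern infinite dimensions, the examples are analytical.

**Example 4.1.** Take the operator (3.4) and $u_{-1}=u_0=c_1$. Each method below is a case of Algorithm 1, so none converges in norm to the solution. All step sizes are arbitrary nonnegative numbers unless stated otherwise.

1. Gradient descent, including exact line search and the Polyak, Barzilai–Borwein and silver step sizes.
2. The heavy ball method with any nonnegative momentum, and conjugate gradient methods with nonnegative conjugacy parameters, such as Fletcher–Reeves.
3. Nesterov's method $w_n=u_n+\alpha_n(u_n-u_{n-1})$, $u_{n+1}=w_n-\zeta_n\mathcal T(w_n)$, with bounded $\alpha_n\ge0$. Hence the weak convergence proved in [5] cannot be improved to norm convergence.
4. The inertial extragradient method $u_{n+1}=w_n-\eta_n\mathcal T(w_n-\zeta_n\mathcal T(w_n))$, with the same $w_n$ and two unrelated step size sequences. For $\mathcal A=\mathcal E$ this contains (1.1), the subgradient extragradient method and Tseng's method.
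5. The reflected gradient method $u_{n+1}=u_n-\zeta_n\mathcal T(2u_n-u_{n-1})$.
6. Popov's method $y_n=u_n-\zeta_n\mathcal T(y_{n-1})$, $u_{n+1}=u_n-\zeta_n\mathcal T(y_n)$, with $y_0=u_0$, positive steps and bounded ratios $\zeta_n/\zeta_{n-1}$. Indeed, $y_n=u_n+(\zeta_n/\zeta_{n-1})(u_n-u_{n-1})$.
7. The Mann, Ishikawa and Noor iterations for $S=\mathrm{Id}-\mathcal T$. This map is nonexpansive because $\mathcal T$ is the 1-Lipschitz gradient of a convex function [3].

**Example 4.2.** The proximal point step $u_{n+1}=(\mathrm{Id}+\rho_n\mathcal T)^{-1}(u_n)$ satisfies $u_{n+1}=u_n-\rho_n\mathcal T(u_{n+1})$. By Theorem 3.6, no deterministic black-box rule for $\rho_n\ge0$ makes this method strongly convergent on all smooth convex problems. This holds even if the rule tests many values and lets $\rho_n$ grow arbitrarily fast. The same theorem covers deterministic versions of the methods in Example 4.1 with unbounded nonnegative inertia or unbounded step ratios.

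**Example 4.3.** The two theorems cannot be merged into one. Let $\mathcal T$ be the operator (3.4) and $S=\mathrm{Id}-\mathcal T$. Given $u_n$, run the iteration of Lemma 2.2 with $u=u_n$. Then

$$y^{r+1}-u_n=\frac r{r+1}\big(y^r-u_n-\mathcal T(y^r)\big),$$

so $y^{r+1}\in u_n-\operatorname{cone}\{\mathcal T(y^1),\dots,\mathcal T(y^r)\}$. Since $y^r\to0$, we can take $u_{n+1}=y^r$ with $\|y^r\|\le2^{-n}$. This run converges in norm and moves only along nonnegative combinations of values of $-\mathcal T$. It uses both an unbounded number of stages and knowledge of the solution. Theorems 3.4 and 3.6 show that neither resource suffices alone.

**Remark 4.4.** The theorems make no claim about negative step sizes or negative inertia. Some sign condition is necessary: the iteration of Lemma 2.2 converges in norm, and it does so while taking back a fraction of its earlier moves. Theorem 3.4 does not exclude that an unbounded run has a subsequence approaching the solution. Theorem 3.6 does not treat randomized rules.

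## References

[1] J.M. Altschuler and P.A. Parrilo, *Acceleration by stepsize hedging II: Silver stepsize schedule for smooth convex optimization*, arXiv:2309.16530 (2023).

[2] J.-B. Baillon, *Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$*, J. Funct. Anal. **28** (1978), 369–376.

[3] H.H. Bauschke and P.L. Combettes, *Convex analysis and monotone operator theory in Hilbert spaces*, Springer, New York, 2011.

[4] H.H. Bauschke, E. Matoušková and S. Reich, *Projection and proximal point methods: convergence results and counterexamples*, Nonlinear Anal. **56** (2004), 715–738.

[5] R.I. Boţ, J. Fadili and D.-K. Nguyen, *The iterates of Nesterov's accelerated algorithm converge in the critical regimes*, arXiv:2510.22715 (2025).

[6] M.N. Bùi and P.L. Combettes, *The Douglas–Rachford algorithm converges only weakly*, SIAM J. Control Optim. **58** (2020), 1118–1120.

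[7] Y. Censor, A. Gibali and S. Reich, *The subgradient extragradient method for solving variational inequalities in Hilbert space*, J. Optim. Theory Appl. **148** (2011), 318–335.

[8] A. Genel and J. Lindenstrauss, *An example concerning fixed points*, Israel J. Math. **22** (1975), 81–86.

[9] O. Güler, *On the convergence of the proximal point algorithm for convex minimization*, SIAM J. Control Optim. **29** (1991), 403–419.

[10] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc. **73** (1967), 957–961.

[11] H.S. Hundal, *An alternating projection that does not converge in norm*, Nonlinear Anal. **57** (2004), 35–61.

[12] Y. Jeong and Y. Hong, *Silver rate is sharp for gradient descent*, arXiv:2611.30100 (2026).

[13] G.M. Korpelevich, *The extragradient method for finding saddle points and other problems*, Ekonom. i Mat. Metody **12** (1976), 747–756.

[14] J. Ma and Y. Chen, *A lower bound for stepsize-based acceleration of gradient descent*, arXiv:2608.10418 (2026).

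[15] A.S. Nemirovsky and D.B. Yudin, *Problem complexity and method efficiency in optimization*, Wiley, New York, 1983.

[16] S. Soe, M.K. Tam and V. Vetrivel, *GRAAL for variational inequalities revisited: sharp parameter range and adaptive step sizes*, arXiv:2610.34975 (2026).

[17] G. Stampacchia, *Formes bilinéaires coercitives sur les ensembles convexes*, C. R. Acad. Sci. Paris **258** (1964), 4413–4416.

[18] N. Wairojjana, K. Muangchoo and N. Pakkaranang, *A strongly convergent extragradient method with non-monotone self adaptive step size rule for solving pseudomonotone variational inequalities in a real Hilbert space*, Int. J. Nonlinear Anal. Appl. **13** (2022), no. 2, 2651–2668.

[19] R. Wittmann, *Approximation of fixed points of nonexpansive mappings*, Arch. Math. **58** (1992), 486–491.

[20] Y. Wu, W. Zheng, Y. Cai and H. Luo, *Accelerating min-max optimization via power-law stepsizes*, arXiv:2606.01764 (2026).

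[21] H.K. Xu, *Averaged mappings and the gradient-projection algorithm*, J. Optim. Theory Appl. **150** (2011), 360–378.
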